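\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PS}{P_{\mathcal{S}}}
\newcommand{\PT}{P_{\mathcal{T}}}
\newcommand{\hS}{h^{\mathcal{S}}}
\newcommand{\hT}{h^{\mathcal{T}}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Error Robust Discriminant Analysis: Distribution-Free Improvements from Unlabelled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Error Robust Discriminant Analysis}
\institute{}
\maketitle

\begin{abstract}
Unlabelled data can be guaranteed to improve the likelihood of discriminant analysis on the samples at hand, and it has been argued that no such guarantee can be expected for the error rate. We construct one. For two-class linear and quadratic discriminant analysis, we give a semi-supervised classifier whose expected error on unseen data is \emph{never} larger than that of the supervised classifier, for every distribution and every sample size. For continuous, overlapping classes it is strictly smaller once there are enough labelled samples. When the fitted boundary is wrong, the gain persists in the limit. For linear rules with balanced classes and tails heavier than Gaussian, the error even converges to the Bayes error, which no guaranteed method can do for sub-Gaussian features. The finite-sample guarantee extends to domains that share a known open region. Under an unknown covariate shift, however small, no classifier admits a guaranteed improvement.
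\keywords{Semi-Supervised Learning \and Domain Adaptation \and Robustness \and Discriminant Analysis}
\end{abstract}

\section{Introduction}
A classifier that adapts to unlabelled data can end up worse than one that ignores them. Loog \cite{loog} and Kouw and Loog \cite{kouw} rule this out for discriminant analysis, in semi-supervised learning and in domain adaptation respectively. Their guarantees concern the log-likelihood of the given samples. Kouw and Loog observe that classification performance need not follow, and argue that one cannot hope for more than a guarantee in the classifier's own loss. There is an evident obstacle: if the unlabelled samples carry exactly the labels that the source classifier predicts, then any change adds errors. Krijthe and Loog \cite{krijthe} suggest that guarantees in expectation might escape such worst cases. This leaves the question that motivates the whole approach. Can unlabelled data be guaranteed to lower the expected \emph{error rate on new data}, without assumptions on the distribution?

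We show that they can. Discriminant analysis sometimes bases a prediction purely on which samples happened to receive a label. This can be recognised from the unlabelled data, and the prediction is then a coin toss with known bias. Replacing the coin by a hypothesis test of the same level cannot hurt. The resulting classifier is never worse than discriminant analysis, and typically strictly better (Theorem~\ref{thm:finite}). Even an exponentially biased coin is enough for the test to succeed, so the gain need not vanish with the sample size (Theorem~\ref{thm:persist}) and can close the entire gap to the Bayes error (Theorem~\ref{thm:bayes}). We also prove limits. In particular, the argument of Kouw and Loog is correct as soon as an arbitrarily small unknown shift is allowed (Theorem~\ref{thm:shift}).

\section{Robust Error Rate Estimator}\label{sec:general}
Let the feature space be $\R^D$ and let $\Y=\{-1,+1\}$, abbreviated $\pm$. We observe $n$ labelled samples $S$ from a source distribution $\PS$ and $m$ unlabelled samples $Z$ from a target distribution $\PT$, all independent. A \emph{learner} $h$ is a measurable, possibly randomised, map from $(S,Z)$ to a classifier. Its error rate is
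\[
 e(h)\triangleq\Pr\big(h(X)\neq Y\big),
\]
where the probability is over the data, the randomisation and a new pair $(X,Y)\sim\PT$. We write $\eta(x)=\E[Y\mid X=x]$, $e^*$ for the Bayes error, and $P(A)$ for $P(A\times\Y)$. The \emph{source classifier} $\hS(x\mid S)$ is deterministic and depends neither on $Z$ nor on the order of $S$.

The domains \emph{share} a set $\Omega\subseteq\R^D$ if $\PT$ is a positive multiple of $\PS$ on $\Omega\times\Y$. The multiple is unknown and nothing is assumed outside $\Omega$. Semi-supervised learning is the case $\Omega=\R^D$, that is, $\PS=\PT$.

\paragraph{}
A \emph{design} $\delta=(R,U_+,U_-,k,l)$ consists of three disjoint non-empty Borel sets and two positive integers. A labelled sample $C$ of size $n-k-l$ is a \emph{decisive core} if
\begin{align}\label{eq:decisive}
 \hS(x\mid C\cup F\cup I)=\sigma
\end{align}
for all $\sigma\in\Y$, $x\in R$, $F\in(R\times\Y)^k$ and $I\in(U_\sigma\times\Y)^l$. In words, the prediction on $R$ is determined by whether the block $I$ lies in $U_+$ or in $U_-$, whatever the labels in $F$ and $I$ are.\footnote{The set of decisive cores is co-analytic, hence universally measurable.}

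For $\sigma\in\Y$, a \emph{$\sigma$-split} of the data selects, uniformly at random, $k$ source samples in $R$, $l$ source samples in $U_\sigma$ and $l$ target samples in $U_{-\sigma}$. It exists if there are enough such samples. Let $T$ be the sum of the labels of the $k$ samples selected in $R$. Let $C$ and $Z'$ be the source and target samples that were not selected, and let $n_\pm$ and $m_\pm$ count the points of $C$ and of $Z'$ in $U_\pm$. Put
\begin{align}\label{eq:weights}
 w_\pm\triangleq\binom{n_\pm+l}{l}^{-1}\binom{m_\mp+l}{l}^{-1},\qquad \alpha\triangleq\frac{w_+}{w_++w_-}\in(0,1).
\end{align}
Draw one split for each $\sigma$, and let $E_\sigma$ be the event that the $\sigma$-split exists and its core $C$ is decisive. On $E_\sigma$ the source classifier equals $\sigma$ throughout $R$, so $E_+$ and $E_-$ are disjoint.

Let $T_0$ be a sum of $k$ independent fair signs. The one-sided binomial test of level $\alpha$ is
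\[
 \psi_\alpha(t)\triangleq\frac{\alpha-\Pr(T_0>t)}{\Pr(T_0=t)},\quad\text{truncated to }[0,1].
\]
Let $\beta_\alpha(\theta)$ be its expectation when the $k$ signs have mean $\theta$. Then $\beta_\alpha(0)=\alpha$. Moreover, $\beta_\alpha$ is strictly increasing, because $\psi_\alpha$ is non-decreasing and not constant.

The learner $h^\delta$ is defined as follows. If $E_\sigma$ occurs, it computes $\alpha$ and $T$ from the $\sigma$-split, and on $R$ it predicts $+$ with probability $\psi_\alpha(T)$. Outside $R$, or if neither event occurs, it follows $\hS$.

\begin{lemma}\label{lem:gain}
Let the domains share $R\cup U_+\cup U_-$, and let $\theta=\E[Y\mid X\in R]$, taken as $0$ if $\PS(R)=0$. Then
\begin{align}\label{eq:gain}
 e(\hS)-e(h^\delta)=\PT(R)\,\theta\;\E\Big[\one_{E_+\cup E_-}\big(\beta_\alpha(\theta)-\alpha\big)\Big]\ \geq\ 0 .
\end{align}
The inequality is strict if $\theta\neq0$, $\PS(U_\pm)>0$, $m\geq l$, and $n-k-l$ source samples form a decisive core with positive probability.
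\end{lemma}

\begin{proof}
We may assume $n\geq k+l$ and $m\geq l$. Let $n_R$ count the points of $C$ in $R$. Fix three index sets that the $\sigma$-split could select, and let $M$ be the number of such triples. The indexed samples fall into the required regions with probability
\[
 p=\PS(R)^k\big(\PS(U_\sigma)\,\PT(U_{-\sigma})\big)^l .
\]
As the domains share $U_+\cup U_-$, this number does not depend on $\sigma$. Given that the samples fall there, and given all other samples, the triple is selected with probability $w_\sigma/\binom{n_R+k}{k}$. Hence, for bounded $g$,
\[
 \E\big[\one_{E_\sigma}\,g(C,Z',T)\big]=\E'\big[W\,w_\sigma\,g(C,Z',T)\big],\qquad
 W=\frac{Mp\,\one\{C\text{ decisive}\}}{\binom{n_R+k}{k}} .
\]
Under $\E'$, the variables $C$, $Z'$ and $T$ are independent. They consist of $n-k-l$ source samples, $m-l$ target samples, and a sum of $k$ independent signs with mean $\theta$.

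Raising the probability of predicting $+$ on $R$ by $\Delta$ lowers the error by $\PT(R)\theta\Delta$. The expected raise is
\begin{align*}
 \sum_\sigma\E\big[\one_{E_\sigma}\big(\psi_\alpha(T)-\one\{\sigma=+\}\big)\big]
 &=\E'\big[W\big((w_++w_-)\beta_\alpha(\theta)-w_+\big)\big]\\
 &=\E'\big[W(w_++w_-)\big(\beta_\alpha(\theta)-\alpha\big)\big],
\end{align*}
which is the expectation in \eqref{eq:gain}. Both claims follow, since $\beta_\alpha(\theta)-\alpha$ has the sign of $\theta$. \qed
\end{proof}

Designs can be combined in three ways without losing the guarantee. Designs with disjoint sets $R$ can be applied together, and their gains add. Designs can be drawn at random, independently of the data. Finally, they can be chosen using a \emph{pilot}, consisting of the first few source samples. In that case we condition on the pilot and apply the construction to $\hS(\cdot\mid\text{pilot}\cup\cdot)$ and the remaining data.

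\section{Discriminant Analyses}\label{sec:da}
From here on $D\geq2$. Let $\pi_\pm$, $\mu_\pm$ and $\Sigma_\pm$ be the class priors, means and covariance matrices. Quadratic discriminant analysis (QDA) uses the discriminant $f(x)=\sum_y y\log[\pi_y\,\mathcal{N}(x\mid\mu_y,\Sigma_y)]$. We also treat three \emph{linear rules}
\begin{align}\label{eq:linear}
 f(x)=b+\langle x-c,d\rangle,\qquad \langle x,x'\rangle\triangleq x^\top\Sigma^{-1}x' .
\end{align}
Linear discriminant analysis (LDA) has $b=\log(\pi_+/\pi_-)$, $c=(\mu_++\mu_-)/2$, $d=\mu_+-\mu_-$ and $\Sigma=\sum_y\pi_y\Sigma_y$. Fisher's midpoint rule is the same with $b=0$. The least squares classifier has $b=\E Y$, $c=\E X$, $d=\mathrm{Cov}(X,Y)$ and $\Sigma=\mathrm{Cov}(X)$.

Each discriminant is a function $f(\xi,x)$ of a moment vector $\xi(P)=\E_P\,\phi(X,Y)$. For the linear rules $\phi(x,y)=(y,x,yx,xx^\top)$, and for QDA we append $yxx^\top$. The function $f$ is smooth on $\Xi\times\R^D$, where $\Xi$ is the open set on which its ingredients are defined and its matrices are positive definite. The source classifier is $\sign f(\hat\xi,x)$, with $\hat\xi$ the sample moment vector. Ties and the case $\hat\xi\notin\Xi$ are resolved by any fixed convention. All four discriminants are unchanged when one invertible affine map is applied to the data and to $x$.

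For the linear rules, $b$, $c$, $d$ and $\Sigma-\E XX^\top$ depend only on the first three components of $\xi$. By the Sherman--Morrison formula, adding $zz^\top$ to the fourth component changes the discriminant to
\begin{align}\label{eq:sm}
 f(x)-\frac{\langle x-c,z\rangle\langle z,d\rangle}{1+\langle z,z\rangle}.
\end{align}

\subsection{Performance Improvement Guarantee}
A \emph{box} is a non-empty product of bounded half-open intervals with rational endpoints. Fix a non-empty open set $\Omega$. There are countably many designs with $k=l=1$ whose three sets are boxes in $\Omega$. Let $h^{\mathrm{box}}$ apply one of them, drawn from a fixed distribution that gives each a positive probability.

\begin{theorem}\label{thm:finite}
Let $\hS$ be QDA or one of the linear rules. For all $n$, all $m$ and all domains that share $\Omega$,
\[
 e(h^{\mathrm{box}})\ \leq\ e(\hS).
\]
There is an $n_0$, depending only on $D$, such that the inequality is strict whenever $n\geq n_0$, $m\geq1$, $\PS$ has a density, and $\PS\big(X\in\Omega,\ 0<|\eta(X)|<1\big)>0$.
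\end{theorem}

\begin{proof}
The inequality is Lemma~\ref{lem:gain}. For strictness, we build one decisive core and then shrink it into the given distribution.

Let $\xi^*$ correspond to $\pi_\pm=\frac12$, $\mu_\pm=\pm e_1$ and $\Sigma_\pm=I$. Put $x_0=2e_2$, so that $f(\xi^*,x_0)=0$, and put $z_\pm=t(\pm2e_1-e_2)$ with $t>0$. Define
\[
 \xi^{\sigma,y}=\xi^*+\lim_{n\to\infty}\phi(\sqrt n\,z_\sigma,y)/n .
\]
This replaces $\Sigma_y$ by $I+2z_\sigma z_\sigma^\top$ and leaves the other class parameters unchanged. For the linear rules at $\xi^*$, we have $c=0$, $\Sigma$ is diagonal and $d$ is a positive multiple of $e_1$. So \eqref{eq:sm} gives $f(\xi^{+,y},x_0)>0$ for both $y$. For QDA,
\[
 f(\xi^{+,y},x_0)=y\Big[\big((x_0-ye_1)^\top z_+\big)^2-|z_+|^2\Big]+O(t^4).
\]
The leading term is $11t^2$ for $y=+$ and $5t^2$ for $y=-$. Fix $t$ small. Reflecting the first coordinate exchanges the classes and exchanges $z_+$ with $z_-$. Hence $\sigma f(\xi^{\sigma,y},x_0)>0$ for all $\sigma$ and $y$, for all four rules.

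Take labelled samples $C_n$ of size $n-2$ whose moment vectors tend to $\xi^*$. For all labels $y,y'$, the moment vector of $C_n\cup\{(x_0,y'),(\sqrt n\,z_\sigma,y)\}$ tends to $\xi^{\sigma,y}$. For $n\geq n_0(D)$ its discriminant at $x_0$ therefore has sign $\sigma$. Fix such an $n$. By continuity, there are disjoint boxes $R\ni x_0$ and $U_\sigma\ni\sqrt n\,z_\sigma$, and boxes $V_1,\dots,V_{n-2}$, such that every core with its $i$-th point in $V_i$ and with the labels of $C_n$ is decisive.

By assumption, $\Omega$ contains a common Lebesgue point $x^*$ of the densities $p(\cdot,+)$ and $p(\cdot,-)$ of $\PS$ at which they are positive and different. Apply $x\mapsto q_j+x/j$ to all the boxes, where $q_j$ is rational and $|q_j-x^*|\leq1/j$. By affine invariance this preserves decisiveness. For large $j$ the images lie in $\Omega$. By Lebesgue's differentiation theorem, each of them then carries both labels with positive probability, and $\E[Y\mid X\in R]\neq0$ for the image of $R$. This design has a positive gain by Lemma~\ref{lem:gain}, and it is drawn with positive probability. \qed
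\end{proof}

\subsection{Design Selection}
The gain of $h^{\mathrm{box}}$ may be minute. Larger gains come from taking $k$ and $l$ proportional to $n$. The coin then has an exponential bias, but the evidence in the $k$ labels is exponentially strong as well.

A \emph{cell} is a non-empty set $\{x\in B:|q(x)|<1\}$, where $B$ is a box and $q$ is a polynomial of degree at most two with rational coefficients. The cells form a countable VC class that includes the boxes. Let $K_U$ be the closed convex hull of $\phi(U\times\Y)$. A \emph{scaled design} $(R,U_+,U_-,\kappa,\lambda)$ consists of three disjoint cells in $\Omega$ and two positive rationals. It is applied with $k=\lceil\kappa n\rceil$ and $l=\lceil\lambda n\rceil$.

Let $Q$ be a distribution, $\gamma\geq0$ and $\varepsilon>0$. A scaled design is \emph{$\varepsilon$-effective} for $(Q,\gamma)$ if its cells lie within distance $1/\varepsilon$ of the origin and the following hold for some $s\in\Y$, where $\theta=\E_Q[Y\mid R]$, $u=Q(U_s)$ and $v=Q(U_{-s})$.
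\begin{itemize}
\item[(E1)] The numbers $\kappa$, $\lambda$, $Q(R)-\kappa$, $u-\lambda$, $v-\gamma\lambda$ and $-s\theta$ are at least $\varepsilon$.
\item[(E2)] For both $\sigma$, every $\xi'$ within distance $\varepsilon$ of
\[
 \xi(Q)+\kappa\big(K_R-\E_Q[\phi\mid R]\big)+\lambda\big(K_{U_\sigma}-\E_Q[\phi\mid U_s]\big)
\]
lies in $\Xi$ and satisfies $\sigma f(\xi',\cdot)>0$ on $R$.
\item[(E3)] $\displaystyle \frac{\kappa\theta^2}{2}\geq J+\varepsilon$, where $\displaystyle J\triangleq\lambda\log\frac{(v+\lambda)(u+\gamma\lambda)}{(u-\lambda)(v-\gamma\lambda)}\geq0$.
\end{itemize}
Here $\gamma$ stands for $n/m$. Condition (E1) says that the $s$-split exists and that $s$ is the wrong label for $R$. Condition (E2) makes the core decisive, and (E3) lets the evidence outweigh the bias.

A \emph{plan} is a finite, possibly empty, family of scaled designs with disjoint sets $R$. It is $\varepsilon$-effective if all its designs are, and its \emph{value} under $Q$ is $\sum_R|\E_Q[Y\one_R(X)]|$. We say \emph{effective} for ``$\varepsilon$-effective for some $\varepsilon>0$''. Let $\Gamma(Q,\gamma)$ be the supremum of the values of the plans that are effective for $(Q,\gamma)$.

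\paragraph{}
We can now define the final learner $\hT$. If $n<3$ or $m=0$, it equals $\hS$. Otherwise, with probability $1/n$ it runs $h^{\mathrm{box}}$. With the remaining probability it takes the first $\lceil\sqrt n\rceil$ source samples as a pilot, with empirical distribution $\hat P$. Among the plans that are $(1/\log n)$-effective for $(\hat P,n/m)$, it applies the first, in a fixed enumeration, whose value under $\hat P$ is within $1/n$ of their supremum. By Lemma~\ref{lem:gain} and the remark after it, \emph{Theorem~\ref{thm:finite} holds verbatim for $\hT$}.

For the rest of this section, $\Omega=\R^D$ and $\PS=\PT=P$. The features have a density $p$ with $\E|X|^4<\infty$, both classes have positive probability, and $f(x)$ stands for $f(\xi,x)$ with $\xi=\xi(P)$. Limits are taken as $n\to\infty$ and $n/m\to\gamma\in[0,\infty)$.

\begin{lemma}\label{lem:plan}
$\liminf\big[e(\hS)-e(\hT)\big]\geq\Gamma(P,\gamma)$.
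\end{lemma}

\begin{proof}
Call the pilot \emph{accurate} if the expectations of $(1,\phi)\one_U$ under $\hat P$ and $P$ differ by at most $n^{-1/5}$, for all cells $U$ and for $U=\R^D$. For a square-integrable function multiplied by the indicators of a VC class, the uniform deviation of averages over $N$ samples is $O_P(N^{-1/2})$ \cite[Sections 2.6 and 2.14]{vdvw}. So the pilot is accurate with probability tending to one. Inaccurate pilots and the branch $h^{\mathrm{box}}$ contribute a non-negative gain.

Condition on an accurate pilot, and take a design from the chosen plan, with $s,\theta,u,v,J$ computed for $(\hat P,n/m)$. Call a quantity \emph{negligible} if it is at most $n^{-1/5}$ times a fixed polynomial in $\log n$, uniformly over such pilots and designs. On the cells, $|\phi|=O(\log^2 n)$, and by (E1) all denominators below are at least $1/\log n$. So the cell probabilities and the conditional means of $\phi$ differ negligibly between $\hat P$ and $P$.

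By Chebyshev's inequality, the following hold except with negligible probability. Firstly, $\hat\xi$ and the frequencies of the three cells, in the remaining source data and in the target data, are negligibly far from their values under $\hat P$. By (E1) the $s$-split then exists. Secondly, the averages of $\phi$ over the source samples selected in $R$ and in $U_s$ are negligibly far from $\E_{\hat P}[\phi\mid R]$ and $\E_{\hat P}[\phi\mid U_s]$. Indeed, given that the split exists, these are averages of at least $n/\log n$ independent draws from $P(\cdot\mid R)$ and $P(\cdot\mid U_s)$.

On this event, the moment vector of every completion of the core in \eqref{eq:decisive} is negligibly far from the set in (E2). Hence $E_s$ occurs. By \eqref{eq:weights},
\[
 \frac{w_{-s}}{w_s}=\prod_{i=1}^l\frac{(n_s+i)(m_{-s}+i)}{(n_{-s}+i)(m_s+i)}\geq\left[\frac{n_s\,m_{-s}}{(n_{-s}+l)(m_s+l)}\right]^l\geq e^{-n(J+\zeta)}
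\]
for a negligible $\zeta\geq0$. So $w_{-s}/(w_++w_-)\geq\frac12e^{-n(J+\zeta)}$. Meanwhile $T$ has sign $-s$, and Hoeffding's inequality gives
\[
 \Pr(T_0\geq|T|)\leq e^{-T^2/2k}\leq e^{-n(\kappa\theta^2/2-\zeta')}
\]
for a negligible $\zeta'$. By (E3) this is below $w_{-s}/(w_++w_-)$ for large $n$. The test therefore returns $-s$ with certainty, whereas $\hS=s$ on $R$.

The design thus gains $|\E_{\hat P}[Y\one_R]|$, up to a negligible amount. The plan has at most $\log n$ designs, so it gains its value under $\hat P$, up to $o(1)$. Finally, fix a plan that is $\varepsilon$-effective for $(P,\gamma)$. For large $n$ and every accurate pilot, it is $\varepsilon/2$-effective for $(\hat P,n/m)$, and its value changes by $o(1)$. The chosen plan is at least as valuable, up to $1/n$. \qed
\end{proof}

\subsection{Asymptotic Improvement Guarantees}
The influence of a sample $(a,y)$ on the discriminant at $x$ is
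\[
 I_x(a,y)\triangleq\nabla_\xi f(\xi,x)\cdot\big(\phi(a,y)-\xi\big).
\]
The next lemma shows that the location of a sample can outweigh its label.

\begin{lemma}\label{lem:influence}
If $f$ is not constant, then for all but finitely many $x$ there are $a_+,a_-\in\R^D$ with $\min_y I_x(a_+,y)>\max_y I_x(a_-,y)$.
\end{lemma}

\begin{proof}
For a linear rule, $I_x(a,y)=-\langle x-c,a\rangle\langle a,d\rangle+O(1+|a|)$ and $d\neq0$. If $x\neq c$, there is a ray along which this tends to $+\infty$ for both labels, or to $-\infty$ for both labels. The claim follows.

For QDA, we may assume by affine invariance that $\mu_-=0$ and $\Sigma_-=I$. Write $\mu=\mu_+$ and $\Lambda=\Sigma_+^{-1}$, so that $(\mu,\Lambda)\neq(0,I)$. Put $g_y=\Sigma_y^{-1}(x-\mu_y)$ and $r_y=g_y^\top(x-\mu_y)$. Differentiating $f$ in the direction of a point mass gives
\[
 I_x(x+z,y)=\frac{y}{2\pi_y}\Big[2+D+(r_y+g_y^\top z)^2-z^\top\Sigma_y^{-1}z\Big].
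\]
Suppose the claim fails at some $x\notin\{0,\mu\}$. Then one number $t$ lies between $I_x(a,+)$ and $I_x(a,-)$ for every $a$. The quadratics $q_y(z)=y\,(I_x(x+z,y)-t)$ therefore satisfy $q_+q_-\geq0$. Each is negative for large $z\perp g_y$, while $q_+(0)+q_-(0)>0$. So one of them, say $q$, takes both signs. Call the other $q'$. No zero of $q$ is a local extremum. By continuity, $q\geq0$ thus implies $q'\geq0$, and $q\leq0$ implies $q'\leq0$.

The S-lemma \cite{slemma} states that if a quadratic $q$ is somewhere positive, and a quadratic $q'$ is non-negative wherever $q$ is, then $q'\geq\tau q$ for some $\tau\geq0$. Applied to $(q,q')$ and to $(-q,-q')$, it gives $\tau_1q\leq q'\leq\tau_2q$. As $q$ takes both signs, $\tau_1=\tau_2$. So $q_+$ is a positive multiple of $q_-$. Comparing linear and quadratic terms, for some $\tau>0$,
\[
 r_+g_+=\tau r_-x,\qquad \Lambda-\tau I=g_+g_+^\top-\tau xx^\top .
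\]
Hence $g_+=\varrho x$ with $\varrho>0$, and $\Lambda-\tau I=(\varrho^2-\tau)xx^\top$.

If $\varrho^2=\tau$, then $\Lambda=\tau I$ and $\tau(x-\mu)=\sqrt\tau\,x$, which has at most one solution $x$. Otherwise $x=\chi e$, where $e$ is a unit eigenvector for a simple eigenvalue $\omega$ of $\Lambda$, and $\tau\neq\omega$ is another eigenvalue. There are finitely many such triples $(e,\omega,\tau)$. For each of them, $\chi$ solves
\[
 \omega-\tau=\omega^2(\chi-e^\top\mu)^2-\tau\chi^2 .
\]
This has at most two solutions. Indeed, if it held identically, then $\omega^2=\tau$ and $e^\top\mu=0$, and so $\omega=\tau$. \qed
\end{proof}

The improvement therefore persists whenever the limiting decision boundary leaves the Bayes boundary.

\begin{theorem}\label{thm:persist}
Let $\hS$ be QDA or one of the linear rules. Let $p$ be positive and continuous, and let $\eta$ be continuous. Suppose that $f(x^*)=0$, $\nabla f(x^*)\neq0$ and $\eta(x^*)\neq0$ at some point $x^*$. Then, for every $\gamma<\infty$,
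\[
 \liminf\big[e(\hS)-e(\hT)\big]>0 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:plan}, one effective design suffices. Near $x^*$, the set $\{f=0\}$ is a smooth hypersurface, hence infinite. After moving $x^*$ along it, Lemma~\ref{lem:influence} applies at $x^*$, and by perturbation we may take $a_\pm\neq x^*$. Choose $t\in\R$, $g>0$ and disjoint boxes $U_+$, $U_-$ and $B$, with $x^*$ interior to $B$, such that
\[
 \sigma\big(I_{x^*}-t\big)\geq4g\quad\text{on }U_\sigma\times\Y .
\]
Put $s=-\sign\eta(x^*)$, $\bar\phi=\E[\phi\mid U_s]$ and $\tau=\E[I_{x^*}\mid U_s]-t$. Shrink $B$ so that $-s\eta\geq\theta_0>0$ on $B$, and so that
\[
 \big|\big(\nabla_\xi f(\xi,x)-\nabla_\xi f(\xi,x^*)\big)\cdot(z-\bar\phi)\big|\leq g\qquad(x\in B,\ z\in K_{U_\pm}).
\]
Let $\lambda$ be the square of a small rational, and let $\kappa=\lambda^{3/2}$. By rational approximation of $f$, there is a cell $R$ with
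\[
 \{x\in B:|f(x)-\lambda\tau|<\lambda g/2\}\subseteq R\subseteq\{x\in B:|f(x)-\lambda\tau|<\lambda g\}.
\]
Since $\nabla f(x^*)\neq0$ and $p(x^*)>0$, the probability $P(R)$ is at least a constant times $\lambda$. So all numbers in (E1) are positive for small $\lambda$.

Any $\xi'$ within $\lambda^2$ of the set in (E2) equals $\xi+\lambda(z-\bar\phi)+O(\lambda^{3/2})$ for some $z\in K_{U_\sigma}$. For $x\in R$, a Taylor expansion gives
\[
 \Big|f(\xi',x)-\lambda\big(\nabla_\xi f(\xi,x^*)\cdot(z-\xi)-t\big)\Big|\leq2\lambda g+O(\lambda^{3/2}).
\]
Hence $\sigma f(\xi',x)\geq2\lambda g-O(\lambda^{3/2})>0$, which is (E2). Finally, $J=O(\lambda^2)$ while $\kappa\theta^2\geq\lambda^{3/2}\theta_0^2$, which gives (E3). \qed
\end{proof}

For the linear rules, samples far out in the tails can overturn predictions well away from the boundary. Let $\|\cdot\|$ be the norm of the inner product in \eqref{eq:linear}, and put
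\[
 \Pi\triangleq\big\{x:\ |2b+\langle x-c,d\rangle|<\|x-c\|\,\|d\|\big\}.
\]
We say that the tails are \emph{heavier than Gaussian} if $p(x)\geq e^{-o(|x|^2)}$ as $|x|\to\infty$. A Laplace or Student mixture component of any positive weight is enough for this.

\begin{theorem}\label{thm:bayes}
Let $\hS$ be a linear rule, let $\mu_+\neq\mu_-$, and let the tails be heavier than Gaussian. If $m/n\to\infty$, however slowly, then
\[
 \limsup e(\hT)\ \leq\ e^*+\E\big[\,|\eta(X)|\,\one\{X\notin\Pi,\ \eta(X)f(X)<0\}\big].
\]
In particular, $e(\hT)\to e^*$ for the midpoint rule, and for all three rules if $\pi_+=\pi_-$.
\end{theorem}

\begin{proof}
Let $x\in\Pi$ with $s=\sign f(x)\neq0$. On the unit sphere of $\|\cdot\|$, the quadratic form $z\mapsto\langle x-c,z\rangle\langle z,d\rangle$ has the extreme values $\frac12(\langle x-c,d\rangle\pm\|x-c\|\|d\|)$. So \eqref{eq:sm} comes arbitrarily close to both numbers $b+\frac12(\langle x-c,d\rangle\pm\|x-c\|\|d\|)$. These have opposite signs, because $x\in\Pi$. Hence \eqref{eq:sm} has sign $-s$ for some $z\neq0$.

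By continuity, we can choose an open set $N_x\ni x$, a box $O\ni z$ bounded away from the origin, and $\varepsilon>0$, with the following properties. On $N_x$, the discriminant $f(\xi',\cdot)$ has sign $s$ for all $\xi'$ within $2\varepsilon$ of $\xi$. It has sign $-s$ for all $\xi'$ within $2\varepsilon$ of $\xi+L$, where $L=\mathrm{conv}\{(0,0,0,aa^\top):a\in O\}$.

We claim that every box $R\subseteq N_x$ with $s\,\E[Y\one_R]<0$ belongs to a design that is effective for $(P,0)$. Let $U_s$ be a box of positive probability disjoint from $R$. Fix a rational $\kappa\in(0,P(R))$ with $\kappa\,\mathrm{diam}\,K_R<\varepsilon/2$. For a large integer $r$, take $U_{-s}=rO$ and $\lambda=r^{-2}$. Then $\lambda K_{U_{-s}}$ lies within a constant times $1/r$ of $L$, and $\lambda K_{U_s}$ shrinks to the origin. This gives (E2). The tail condition gives $v=P(rO)\geq e^{-o(r^2)}$. So the numbers in (E1) are positive, and
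\[
 J=r^{-2}\log\frac{1+\lambda/v}{1-\lambda/u}\longrightarrow0 ,
\]
which gives (E3). This proves the claim.

Now let $K$ be a compact subset of the open set $\Pi\cap\{f\neq0\}$. For large $j$, each dyadic cube of side $2^{-j}$ that meets $K$ lies in some $N_x$. Those cubes with $s\,\E[Y\one_R]<0$ yield an effective plan. Let $\eta_j$ be the conditional expectation of $\eta$ given the dyadic partition. The value of the plan is at least $\E[\one_K(-\eta_j\sign f)_+]$. Since $\eta_j\to\eta$ in $L^1(P)$ and $K$ is arbitrary,
\[
 \Gamma(P,0)\geq\E\big[\one_\Pi\,(-\eta\sign f)_+\big].
\]
As $d\neq0$, the set $\{f=0\}$ is null, and so $e(\hS)\to e^*+\E[(-\eta\sign f)_+]$. Lemma~\ref{lem:plan} gives the bound. In the special cases $b=0$, and the complement of $\Pi$ is the line $c+\R d$, which is null. \qed
\end{proof}

\section{Limits of the Guarantees}\label{sec:limits}
One could object that a lower error rate may come from changing the classifier, and not from the unlabelled data \cite{krijthe}. For the least squares classifier this can be excluded. The following is a variant of classical admissibility results \cite{dasgupta,kiefer}, and the choice of prior follows Kiefer and Schwartz \cite{kiefer}.

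\begin{proposition}\label{prop:sup}
Let $\hS$ be the least squares classifier, $n>D$ and $\PS=\PT$. Let $h$ ignore $Z$ and satisfy $e(h)\leq e(\hS)$ whenever the classes are Gaussian with a common covariance matrix. Then $h=\hS$ for almost all $(S,x)$.
\end{proposition}

\begin{proof}
Write $\tilde x=(1,x)$. For $a=(a_0,a_1)\in\R\times\R^D$, let $P_a$ have the density
\[
 \mathcal{N}(x\mid0,I)\,e^{-(y-a^\top\tilde x)^2/2}/A(a),\qquad
 A(a)=\sum_y\frac{e^{-(y-a_0)^2/(2+2|a_1|^2)}}{\sqrt{1+|a_1|^2}} .
\]
Its classes are Gaussian with a common covariance matrix. The integral $\int A^{n+1}\,da_0$ is at most a constant times $(1+|a_1|^2)^{-n/2}$, so the prior proportional to $A^{n+1}$ is proper. Under this prior, the joint density of $S$ and $(x,y)$ is a positive function of the features times $e^{-\mathrm{RSS}/2}$. Here RSS is the least squares residual sum over all $n+1$ samples. It depends on $y$ only through the term
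\[
 \frac{\big(y-f(\hat\xi,x)\big)^2}{1+\tilde x^\top(\sum_i\tilde x_i\tilde x_i^\top)^{-1}\tilde x}.
\]
Thus $\hS$ minimises the prior average of the error, uniquely up to null sets. By assumption $h$ minimises it too. \qed
\end{proof}

Next, the Gaussian threshold in Theorem~\ref{thm:bayes} is not an artefact of our construction.

\begin{theorem}\label{thm:light}
Let $\hS$ be a linear rule and $\PS=\PT$. Let $\nu$ be a feature distribution that has a density and satisfies $\int e^{t|x|^2}d\nu<\infty$ for some $t>0$. There is a distribution $P_0$ with marginal $\nu$, $\pi_+=\pi_-$ and $\mu_+\neq\mu_-$ such that the following holds for any sequence $m=m(n)$. If $e(h)\leq e(\hS)$ for all $n$ and all distributions with marginal $\nu$, then $\liminf e(h)>e^*$ under $P_0$.
\end{theorem}

\begin{proof}
By affine invariance, let $\nu$ have mean $0$ and covariance $I$. Its support then contains two points with a negative inner product. Choose closed balls $B_\pm$ around them, so small that inner products are positive within each ball and negative between the two. Let $P_1$ have marginal $\nu$, and let its $\eta_1$ be a positive multiple of $\one_{B_+}/\nu(B_+)-\one_{B_-}/\nu(B_-)$ with $|\eta_1|\leq\frac12$.

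Under $P_1$ the classes are balanced. All three discriminants are then positive multiples of $x^\top(\E[X\mid B_+]-\E[X\mid B_-])$, which is positive on $B_+$ and negative on $B_-$. As $\phi$ has exponential moments, Chernoff's bound gives $e(\hS)-e^*=O(e^{-an})$ for some $a>0$. The same bound then holds for $h$.

Choose $N_\pm\subseteq B_\pm$ with $\nu(N_\pm)=\epsilon\,\nu(B_\pm)$, and obtain $P_0$ by reversing the sign of $\eta_1$ on $N=N_+\cup N_-$. The classes stay balanced. Take $\epsilon\in(0,a/2)$ so small that the class means stay distinct. Let $G$ be the event that $X\in N$ and $h(X)=-\sign\eta_1(X)$. Under $P_1$ it has probability $O(e^{-an})$. The likelihood ratio of one labelled sample is at most $3$ on $N$ and equals $1$ elsewhere, so its second moment under $P_1$ is at most $1+2\epsilon$. The laws of $Z$ and $X$ are unchanged. By the Cauchy--Schwarz inequality,
\[
 P_0(G)^2\leq P_1(G)\,(1+2\epsilon)^n\longrightarrow0 .
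\]
Under $P_0$, therefore, $\liminf e(h)\geq e^*+\int_N|\eta_1|\,d\nu$. \qed
\end{proof}

Finally, exact sharing of $\Omega$ cannot be relaxed to approximate sharing. This holds for any pair of learners.

\begin{theorem}\label{thm:shift}
Fix $n$, $m$, $\varepsilon>0$ and an atomless source marginal $\nu$. Let $h$ and $h'$ be learners. Suppose that $e(h')\leq e(h)$ whenever both domains have the same $\eta$ and the target marginal is $\rho\,d\nu$ with $|\rho-1|\leq\varepsilon$. Then $e(h')=e(h)$ for every bounded density $\rho$ and all $\eta_{\mathcal{S}}$ and $\eta_{\mathcal{T}}$.
\end{theorem}

\begin{proof}
Let $\Delta(S,Z,x)$ be the probability that $h'$ predicts $+$ at $x$, minus the same probability for $h$. For bounded measurable $\eta$, $\rho$ and $g$, put
\[
 G(\eta,\rho,g)=\sum_{y_1,\dots,y_n}\int\Delta(S,Z,x)\,g(x)\prod_{i=1}^n\frac{1+y_i\eta(x_i)}{2}\prod_{j=1}^m\rho(z_j)\;d\nu^{n+m+1}.
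\]
Then $e(h)-e(h')=G(\eta_{\mathcal{S}},\rho,\rho\eta_{\mathcal{T}})$. The functional $G$ is continuous along bounded sequences that converge weak$^*$ in $L^\infty(\nu)$. This is clear when $\Delta$ is a product of functions of one variable each, and sums of such products are dense in $L^1$.

Assume $\varepsilon\leq1$ and put $\delta=\varepsilon/2$. Let $\int\rho\,d\nu=1$, $|\rho-1|\leq\delta$ and $|\eta|,|g|\leq\delta/4$. The function $\chi=(g-\rho\eta)/\delta$ satisfies $|\chi|\leq5/8$. As $\nu$ is atomless, it carries independent fair signs $r_1,r_2,\dots$, and these tend to $0$ weak$^*$. The pair $\rho_t=\rho+\delta r_t$, $\eta_t=\eta+\chi r_t$ is covered by the hypothesis, and
\[
 \rho_t\eta_t=g+r_t(\rho\chi+\delta\eta).
\]
Hence $G(\eta,\rho,g)=\lim_t G(\eta_t,\rho_t,\rho_t\eta_t)\geq0$. The same holds for $-g$, so $G(\eta,\rho,g)=0$.

For arbitrary bounded $\eta$, $g$ and a bounded density $\rho$, the function $t\mapsto G(t\eta,1+t(\rho-1),tg)$ is a polynomial. It vanishes near $t=0$, and so also at $t=1$. \qed
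\end{proof}

\section{Discussion}
The unlabelled samples do not tell $\hT$ anything about the labels. They reveal the probability with which the source classifier would have decided the other way. Supervised learners can also reach the Bayes error, but by Proposition~\ref{prop:sup} they must then lose to the least squares classifier on some Gaussian problem. Unlabelled data remove this trade-off.

Our guarantees are for two classes and hold in expectation over the training data. The learner is randomised and its decision boundary need not be linear or quadratic. We make no claim that it is efficient to compute, or that its gain is appreciable at practical sample sizes. Not every source classifier can be improved, either. A unique Bayes rule for a prior under which $\eta$ is independent of the marginal remains a Bayes rule when $Z$ is observed (cf.\ \cite{seeger}).

The mechanism does reach beyond discriminant analysis. For logistic regression, no improvement in its own loss can be guaranteed for every labelling \cite{krijthe}. In expected error rate, one can be.

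\begin{proposition}\label{prop:logistic}
Let $\hS(x)=\sign(a^\top x)$, where $a$ minimises $\sum_i\log(1+e^{-y_ia^\top x_i})+\tau|a|^2/2$ with $\tau>0$. Let $\Omega=\R^D$, $D\geq3$, $n\geq4$ and $m\geq1$. Then $e(h^{\mathrm{box}})\leq e(\hS)$ for every distribution. The inequality is strict if the features have a positive density and $0<|\eta|<1$ almost everywhere.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:gain}, only strictness needs proof. With $\ell(u)=1/(\tau+\tau e^{u})$, the minimiser satisfies $a=\sum_i\ell(y_ia^\top x_i)\,y_ix_i$. It is continuous in the data and unaffected by samples at the origin. Take the core consisting of $(e_1,+)$, $(e_2,+)$ and $n-4$ samples at the origin. It gives $a_0=(u_0,u_0,0,\dots)$ with $u_0=\ell(u_0)>0$. Adding the sample $(\epsilon(e_1+e_3),y)$ gives $a_y=(u_y,u_0,t_y,0,\dots)$, where $t_y=u_y-\ell(u_y)$ has sign $y$. For small $\epsilon>0$ we have $u_\pm>0$. The function $u-\ell(u)$ is strictly concave for $u>0$, so $a_+$, $a_-$ and $a_0$ are linearly independent. Hence $a_\pm^\top x_0>0>a_0^\top x_0$ for some $x_0$.

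Choose small disjoint boxes: $U_+$ around $\epsilon(e_1+e_3)$, $U_-$ around the origin, and $R$ around a small positive multiple of $x_0$. By continuity, all cores near the given one are decisive. Since $\eta\neq0$ almost everywhere, we can shrink $R$ so that $\theta\neq0$. \qed
\end{proof}

\subsection{Related Work}
The closest results are those of \cite{kouw,krijthe,projected,loog}, which control a surrogate loss on the given samples for every labelling. We keep their worst case over labels in \eqref{eq:decisive}, but use it to certify that a prediction ignores those labels. That a sample can move a least squares fit in the same direction under either label is the basis of the positive results of Krijthe and Loog \cite{krijthe}. Lemma~\ref{lem:influence} is a relative of that observation.

Other guarantees need assumptions or concern a different quantity; see \cite{mey} for a survey. O'Neill \cite{oneill} obtains asymptotic gains in error rate when the Gaussian model is correct. Li and Zhou \cite{li} guarantee accuracy when the true labelling is among a set of low-density separators. Reweighting and debiasing reduce the asymptotic variance of parameters or the variance of a risk estimate \cite{kawakita,schmutz,sokolovska}. Dughmi and Pour \cite{dughmi} compete, on each marginal, with certifiable error bounds that are worst-case over a hypothesis class. Negative results on minimax rates \cite{bendavid,goepfert} and on domain adaptation \cite{impossibility} do not compare two learners distribution by distribution. We know of no earlier result in which unlabelled data lower the error rate of a standard classifier with a guarantee for all distributions and sample sizes.

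Several ideas are borrowed from classical statistics. A decisive core can be read as a violation of Savage's sure-thing principle \cite{savage}. Conditioning away nuisance parameters and then applying a one-sided test is the usual route to similar tests \cite{lehmann}. Brown \cite{brown} showed that a known design distribution can make a least squares estimator inadmissible in Gaussian regression.

\section{Conclusion}
Unlabelled data can improve the error rate of discriminant analysis on new data without any risk of increasing it in expectation. The gain is strict at finite sample sizes and persists when the fitted boundary is wrong. For linear rules with balanced classes, it extends to the Bayes error when the tails are heavier than Gaussian, and it cannot do so in general when they are sub-Gaussian. The guarantee requires exact knowledge of what the domains have in common: under an unknown covariate shift of any size, no learner can be safely improved.

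\end{document}
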